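# On the Depth Cross Entropy Needs for Top-$k$ Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Koyejo (2020) showed that minimizing cross entropy over linear functions can miss a linear predictor with zero top-$k$ error. We ask how large a ReLU network must be for cross entropy to match that predictor, whatever the distribution. For $k\ge2$, no single architecture succeeds. A guarantee for most widths is possible, and it requires exactly $\min\{k-1,2\}$ hidden layers. In particular, one hidden layer is enough for top-2 error, while for top-3 error it can be worse than random guessing over an arbitrarily long range of widths. We also determine the rates. For $k\ge2$, the worst-case error averaged over sizes between $N$ and $2N$ is $\Theta(1/\log N)$ at every fixed depth that is sufficient, and $\Theta(1/N)$ when depth is unrestricted.

## 1 Introduction

Suppose some linear scorer always places the true label among its $k$ highest scores. If $k=1$, scaling it up drives the cross entropy to zero, so minimizing cross entropy yields zero error. If $k\ge2$, cross entropy also tries to fit the relative probabilities of the $k$ admissible labels, and it may give up top-$k$ accuracy to do so. Yang and Koyejo (2020, Section 5) proved that this happens for linear models, although the loss is top-$k$ calibrated. They left consistency over deep learning function classes as a future direction.

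A natural remedy is to keep the loss and enlarge the model. For a fixed distribution with bounded support, universal approximation and calibration imply that this eventually works. However, that argument requires the network to approximate all the class probabilities, which can be arbitrarily complicated even though a perfect top-$k$ predictor is linear. We therefore ask: *how large a network must be trained with cross entropy to match a linear top-$k$ separator, uniformly over distributions?*

**Main Contributions.** Table 1 gives the answer for every depth and every $k$.

- We prove distribution-free bounds for networks with at least $\min\{k-1,2\}$ hidden layers. They rest on small subnetworks, called masks, which suppress inadmissible labels without changing the odds among the others.
- We show that this depth is necessary. For every $N$, there is a linearly top-3 separable problem in the plane, with four classes, on which one-hidden-layer minimizers of every width from 4 to $N$ have top-3 error at least $0.33$. Random guessing has error $1/4$.
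- We show that for $k\ge2$ every individual architecture has constant error on some distribution, so the guarantees cannot hold at each width separately.
- We prove matching lower bounds for both rates.

**Table 1.** Worst-case top-$k$ error of cross entropy minimizers on linearly top-$k$ separable data, averaged over network sizes in $(N,2N]$. The first column, and linear inconsistency for $k=2$, were known.

| Hidden layers | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| 0 | 0 | $\Theta(1)$ | $\Theta(1)$ |
| 1 | 0 | $\Theta(1/\log N)$ | $\Theta(1)$ |
| fixed $h\ge2$ | 0 | $\Theta(1/\log N)$ | $\Theta(1/\log N)$ |
| unrestricted | 0 | $\Theta(1/N)$ | $\Theta(1/N)$ |

### 1.1 Notation

There are $M>k$ classes, and $s_{[j]}$ is the $j$th largest entry of $s\in\mathbb R^M$. We write

$$\mathrm{err}_k(s,y)=\mathbb 1[s_y\le s_{[k+1]}],\qquad \mathrm{Ent}(s,y)=\ln\sum_j e^{s_j-s_y}.$$

Thus ties count as errors, though our lower bounds hold for any top-$k$ selector. The risks of a scorer $f$ are $L_{\mathrm{err}_k}(f)$ and $L_{\mathrm{Ent}}(f)$. We write $q=q(x)$ for the softmax of $f(x)$, and $q(J)=\sum_{j\in J}q_j$. Let $u_+=\max\{u,0\}$ and $\mathrm{ramp}(u)=u_+-(u-1)_+$. Asymptotic constants may depend on $M$, $k$ and a fixed depth, but never on the input dimension.

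### 1.2 Related Work

Top-$k$ calibration over all measurable functions is studied by Lapin et al. (2016), Yang and Koyejo (2020), and Finocchiaro et al. (2022). Mao et al. (2024) give top-$k$ bounds for cross entropy over restricted classes. These contain a minimizability gap, which need not vanish at a minimizer even on separable data.

For $k=1$, restricted consistency on separable data was studied by Long and Servedio (2013). Zhang and Agarwal (2020) showed that a specially designed piecewise linear scoring class restores it for the one-vs-all logistic loss. We also change the class and keep the loss, but use standard networks.

The closest technique is that of Błasiok et al. (2024). They show that squared loss minimizers over networks are multicalibrated for all but a bounded number of sizes, because a violation lets a slightly larger network reduce the loss. We borrow their telescoping argument, and Theorem 5 follows their approach. That approach post-processes the network and so increases its depth. The depth threshold and the lower bounds here are, to our knowledge, new.

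In the usual depth separations (Eldan and Shamir, 2016; Telgarsky, 2016), the shallower class cannot approximate the target. Here a perfect predictor needs no hidden layer, and only the loss creates the need for depth. Our use of widely separated scales recalls Minsky and Papert's (1969) analysis of intersections of halfspaces. We also use the familiar fact that a narrow first layer ignores some input direction (e.g., Hanin and Sellke, 2017).

## 2 Consistency over networks

**Definition 1 (Separability).** A distribution on a Euclidean space times $[M]$ is *linearly top-$k$ separable* if some affine map $s(x)$ satisfies $s_y(x)>s_{[k+1]}(x)$ almost surely.

Appending a constant feature makes the separator homogeneous and changes nothing below.

**Definition 2 (Networks).** $\mathcal F_{h,m}$ is the class of ReLU networks with $h$ hidden layers of width $m$, with biases and unrestricted weights. In particular, $\mathcal F_{0,m}$ consists of the affine maps. $\mathcal F_{\infty,m}$ is the class of networks with $m$ ReLU units in total, where each unit may read the input and all earlier units, and the scores are affine in the units.

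Minimizers need not exist, so we work with near-minimizers.

**Definition 3 (Limiting error).** For a class $\mathcal F$ and a distribution $P$, let

$$e(\mathcal F,P)=\lim_{\epsilon\downarrow0}\ \sup\Big\{L_{\mathrm{err}_k}(f):f\in\mathcal F,\ L_{\mathrm{Ent}}(f)\le\inf_{\mathcal F}L_{\mathrm{Ent}}+\epsilon\Big\}.$$

Define

$$E_h(N)=\sup_P\ \frac1N\sum_{m=N+1}^{2N}e(\mathcal F_{h,m},P),$$

where $P$ ranges over linearly top-$k$ separable distributions in all dimensions.

When $\mathcal F$ contains a separator, $e(\mathcal F,P)=0$ says exactly that $\mathrm{Ent}$ is $\mathcal F$-consistent on $P$. The quantity $E_h(N)$ is the worst-case expected error of a learner who picks the size at random.

**Theorem 1.** *Fix $M>k$ and let $N\to\infty$. If $k=1$, then $E_h(N)=0$ for all large $N$. If $k\ge2$, then*

$$E_h(N)=\begin{cases}\Theta(1)&\text{if }h<\min\{k-1,2\},\\ \Theta(1/\log N)&\text{if }\min\{k-1,2\}\le h<\infty,\\ \Theta(1/N)&\text{if }h=\infty.\end{cases}$$

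*Proof.* The upper bounds are Theorems 4 and 5. The lower bounds in the three cases are, respectively, Proposition 6 with Theorem 7, Theorem 9, and Theorem 8 with $m=2N$. ∎

## 3 Masks and upper bounds

### 3.1 Masks

**Definition 4 (Mask).** A Lipschitz map $\mu:\mathbb R^M\to\mathbb R^M$ is a *top-$k$ mask* if:

1. $\mu_y(s)=\max_j\mu_j(s)$ whenever $s_y>s_{[k+1]}$;
2. $\mu_y(s)\le\max_j\mu_j(s)-1$ whenever $s_y\le s_{[k+1]}$ and the entries of $s$ differ pairwise by at least 1.

Throughout this section, $w=2M^2$.

**Proposition 2.** *A top-$k$ mask exists in $\mathcal F_{h,w}$ for every $h\ge\min\{k-1,2\}$, including $h=\infty$.*

*Proof.* For $k=1$, take $\mu_y=s_y-s_1$. This is affine, and is also a difference of two ReLU units. For $k=2$, take

$$\mu_y(s)=s_1-s_y-\sum_j(s_j-s_y)_+,$$

which is a linear combination of the $M(M-1)$ units $(s_i-s_j)_+$. Its value at the label of rank $i$ exceeds its value at the label of rank $i+1$ by $(i-1)(s_{[i]}-s_{[i+1]})$. This gap vanishes for $i=1$, and both properties follow. For $k\ge3$, take

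$$\mu_y(s)=-\Big(\sum_{j\ne y}\mathrm{ramp}(s_j-s_y)-(k-1)\Big)_+.$$

This uses layers of $2M(M-1)$ and $M$ units. It is zero when fewer than $k$ labels beat $y$, and at most $-1$ when $k$ labels beat $y$ by at least 1. Any further layers can copy the last one, since its values are nonnegative. ∎

Fix a separator $s(x)$ and let $J=J(x)$ be its top-$k$ set, with ties broken in favor of larger indices. Then $y\in J$ almost surely. Put $s^\epsilon=s/\epsilon+(1,2,\dots,M)$.

**Lemma 3.** *If $L_{\mathrm{Ent}}(f)<\infty$ and $\mu$ is a top-$k$ mask, then*

$$\inf_{A,\epsilon>0}L_{\mathrm{Ent}}\big(f+A\mu(s^\epsilon)\big)\le L_{\mathrm{Ent}}(f)+\mathbb E\ln q(J).$$

*Proof.* Adding $A\mu(s^\epsilon)$ changes the loss at $(x,y)$ by $\ln\sum_jq_je^{A(\mu_j-\mu_y)}$. The true label maximizes $\mu(s/\epsilon)$ and $\mu$ is Lipschitz, so this change is at most $CA$, with $C$ independent of $x$ and $\epsilon$.

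For fixed $x$ and small $\epsilon$, the entries of $s^\epsilon$ differ pairwise by at least 1 and have top-$k$ set $J$. The change is then at most $\ln(q(J)+e^{-A})$. Apply the reverse Fatou lemma as $\epsilon\to0$, and again as $A\to\infty$. ∎

### 3.2 Fixed depth

When $P$ and $h$ are fixed, we write $L_m^*$ for the infimum of $L_{\mathrm{Ent}}$ over $\mathcal F_{h,m}$. Whenever Proposition 2 applies, Lemma 3 with $f=0$ gives

$$L_m^*\le\ln k\qquad\text{for all }m\ge w.\tag{1}$$

**Theorem 4.** *If $h\ge\min\{k-1,2\}$ and $N>2M^2$, then*

$$E_h(N)\le\frac{3\ln k}{\ln\big(N/(2M^2)\big)}.$$

*Proof.* Let $m>N$ and $\Delta_m=L_m^*-L_{m+w}^*$. Suppose $f\in\mathcal F_{h,m}$ has risk at most $L_m^*+\epsilon$. Running a mask in parallel with $f$ gives a network in $\mathcal F_{h,m+w}$. By Lemma 3,

$$\mathbb E\,q(J^c)\le-\mathbb E\ln q(J)\le\Delta_m+\epsilon.$$

If $f$ errs at $(x,y)$, then $k$ other labels have probability at least $q_y$. Since $y\in J$, one of them lies outside $J$, so $q_y\le q(J^c)$. For $t\in(0,1)$, Markov's inequality and (1) give

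$$L_{\mathrm{err}_k}(f)\le\Pr[q(J^c)\ge t]+\Pr[q_y<t]\le\frac{\Delta_m+\epsilon}{t}+\frac{\ln k+\epsilon}{\ln(1/t)}.$$

The sum of $\Delta_m$ over $m>N$ telescopes to at most $w\ln k$. Let $\epsilon\to0$, average over $m$, and set $t=\sqrt{w/N}$. The average error is at most $(t+1/\ln(1/t))\ln k$, and $t\le1/(2\ln(1/t))$ finishes the proof. ∎

### 3.3 Unrestricted depth

The logarithm comes from errors at which $q_y$ is tiny, where masking may gain almost nothing. With further layers, a network can detect its own low scores and raise them.

**Theorem 5.** *For every linearly top-$k$ separable $P$,*

$$\sum_{m\ge2M^2}e(\mathcal F_{\infty,m},P)\le16kM^2\ln k.$$

*Proof.* Given $f\in\mathcal F_{\infty,m}$ of finite risk, use $w$ more units to compute

$$b_j=\mathrm{ramp}\Big(\sum_{i\ne j}\mathrm{ramp}(f_i-f_j+1)-(k-1)\Big).$$

We have $b_y=1$ whenever $f$ errs. If $j\in J$ and $b_j>0$, then $k$ other labels have score above $f_j-1$. One of them lies outside $J$, so $q_j\le3q(J^c)$. With $c=1/(4k)$ we have $e^c-1\le1/(3k)$, and hence

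$$\sum_{j\in J}q_je^{cb_j}\le q(J)+3k(e^c-1)\,q(J^c)\le1.$$

Lemma 3 applied to $f+cb$ now gives

$$L^*_{m+2w}\le\mathbb E\Big[-\ln q_y-cb_y+\ln\sum_{j\in J}q_je^{cb_j}\Big]\le L_{\mathrm{Ent}}(f)-cL_{\mathrm{err}_k}(f).$$

Thus $e(\mathcal F_{\infty,m},P)\le4k(L_m^*-L^*_{m+2w})$. Sum over $m\ge w$ and use (1). ∎

## 4 Inconsistency with too few layers

The counterexample of Yang and Koyejo uses homogeneous scores, so we first record a version that allows biases.

**Proposition 6.** *For $k=2$, $E_0(N)\ge1/5$.*

*Proof.* Give labels 1 and 2 mass $0.4$ each at $x=0$, and give label 3 mass $0.1$ at each of $x=\pm2$. The scores $(1+x,1-x,0,-2,\dots,-2)$ separate. All class means are zero. Hence the risk of an affine $f$ is unchanged if the label is redrawn independently of $x$. Near-minimizers therefore predict approximately $(0.4,0.4,0.2,0,\dots,0)$ at all three points, and they miss label 3. ∎

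The next example defeats one hidden layer over any prescribed range of widths. Let $k\ge3$. Draw $\sigma$ uniformly from $\{\pm1\}^2$, draw $\ln\lambda_1,\ln\lambda_2$ uniformly from $[-T,0]$, all independently, and set $x=(\lambda_1\sigma_1,\lambda_2\sigma_2)$.

Four labels are named after the quadrants, and there are $k-3$ extra labels. Any remaining labels never occur. The first row of Table 2 gives the label distribution $\eta$. We call the resulting distribution $P_T$.

**Table 2.** Label probabilities, multiplied by $3k+6$. Column $j$ is the quadrant $j$ quarter-turns counterclockwise from that of $x$.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | each extra label |
|---|---|---|---|---|---|
| true, $\eta$ | 0 | 5 | 1 | 9 | 3 |
| fitted, $\bar\eta$ | 3 | 2 | 4 | 6 | 3 |

To separate $P_T$, give quadrant $y\in\{\pm1\}^2$ the score $-y_1x_1-y_2x_2$, the extra labels the score 3, and the unused labels the score $-3$.

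**Theorem 7.** *Let $k\ge3$ and $\epsilon>0$. There is $C=C(k,\epsilon)$ such that for all $m\ge4$ and $T\ge Cm$,*

$$e(\mathcal F_{1,m},P_T)\ge\frac5{3k+6}-\epsilon.$$

*The affine class has limiting error at least $5/(3k+6)$ on $P_0$.*

*Proof.* See Section 7.1. ∎

The proof shows that on most of the data the network predicts approximately $\bar\eta$. It keeps the impossible label and discards the second most likely one. For typical $\lambda$, each hidden unit is switched on and off by at most one coordinate. Any interaction between the two signs is then either negligible or so large that it incurs a large loss.

## 5 Matching lower bounds

We first show that no particular architecture is safe.

**Theorem 8.** *Let $k\ge2$. There is $c=c(k,M)>0$ such that for every $m\ge1$, some linearly top-$k$ separable $P$ on $\mathbb R^{m+1}\times[M]$ has $e(\mathcal F_{h,m},P)\ge c$ for all $1\le h\le\infty$.*

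At fixed depth, a single distribution can also force logarithmic error at all widths in a range.

**Theorem 9.** *Let $k\ge2$ and $1\le h<\infty$. There is $c=c(k,h)>0$ such that for every large $N$, some linearly top-$k$ separable $P$ has*

$$e(\mathcal F_{h,m},P)\ge\frac c{\ln N}\qquad\text{for all }N<m\le2N.$$

*Proofs.* See Sections 7.2 and 7.3. ∎

The construction hides a scalar feature so that recovering it uses all $h$ layers. The scores are then essentially affine in this feature, which forces overconfident mistakes on a set of mass about $1/\log N$. On that set, the true label falls below $k-1$ very rare labels. One input coordinate would rule out one of them and repair the top-$k$ error. However, every spare first-layer unit reduces cross entropy more when it reads a different coordinate.

## 6 Conclusion

On linearly top-$k$ separable data, cross entropy needs $\min\{k-1,2\}$ hidden layers for a distribution-free guarantee, although the separator needs none. For $k\ge2$, width at any sufficient fixed depth helps at a logarithmic rate, while unrestricted depth makes the errors summable.

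These results concern population minimizers with unrestricted weights. The hard distributions have very small margins, and in Section 5 their dimension grows with the width. The rates under a margin condition or weight decay, and for the networks found by gradient descent, remain open.

## 7 Additional Proofs

### 7.1 Proof of Theorem 7

Discard the scores of the unused labels, which can only decrease cross entropy. For a table $F:\{\pm1\}^2\to\mathbb R^{k+1}$, define

$$R(F)=\mathbb E\,\mathrm{Ent}(F(\sigma),y),\qquad Z(F)=\mathbb E\big[\max_jF_j(\sigma)-F_y(\sigma)\big]\le R(F).$$

Both are 1-Lipschitz in the seminorm $\|F\|=\max_{\sigma,i,j}|F_i(\sigma)-F_j(\sigma)|$.

Put $\sigma_0=\lambda_0=1$. For $b\in\{0,1,2\}$, let $V_b$ consist of the tables $\sigma_bG(\sigma)$ with $G$ affine. Equivalently, $F\in V_b$ if and only if $\sum_\sigma\chi_b(\sigma)F(\sigma)=0$, where $\chi_0=\sigma_1\sigma_2$, $\chi_1=\sigma_2$ and $\chi_2=\sigma_1$.

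**The optimum in $V_0$.** The sign $\chi_0$ alternates around the quadrants. Since $3\cdot4=2\cdot6$, the table $F^*=\ln\bar\eta$ lies in $V_0$. The two rows of Table 2 differ by $(-3,3,-3,3,0)$, so each coordinate of $\eta-\bar\eta$ is a multiple of $\chi_0$. Replacing $\eta$ by $\bar\eta$ therefore does not change $R$ on $V_0$. With $R^*=R(F^*)$, this gives

$$R(F)=R^*+\mathbb E_\sigma\,\mathrm{KL}\big(\bar\eta(\sigma)\,\|\,\mathrm{softmax}\,F(\sigma)\big)\qquad(F\in V_0).$$

Hence there is $\gamma\in(0,1)$ such that

$$F\in V_0,\quad R(F)\le R^*+2\gamma\quad\Longrightarrow\quad\|F-F^*\|\le0.1.\tag{2}$$

Any table with $\|F-F^*\|\le0.2<\ln(3/2)$ ranks the label in column $j=1$ strictly below the $k$ others. Its top-$k$ error is $5/(3k+6)$. This proves the claim about $P_0$.

**Large tables in $V_b$ have large risk.** Suppose $F\in V_b$ and $Z(F)=0$. Every label except quadrant $\sigma$ has positive probability at $\sigma$. Thus $F(\sigma)=t_\sigma\mathbf 1-c_\sigma e_\sigma$ with $c_\sigma\ge0$, where $e_\sigma$ is the basis vector of that label.

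The equation defining $V_b$ forces the four numbers $\chi_b(\sigma)c_\sigma$ to be equal. Since $\chi_b$ takes both signs, they vanish, so $\|F\|=0$. Homogeneity and compactness, modulo tables of seminorm zero, give $\kappa>0$ with

$$Z(F)\ge\kappa\|F\|\qquad(F\in V_0\cup V_1\cup V_2).\tag{3}$$

**Networks at a typical scale.** Let

$$f(x)=v_0+\sum_{i=1}^mv_i(w_{i0}+w_{i1}x_1+w_{i2}x_2)_+,$$

and let $F^\lambda(\sigma)=f(\lambda_1\sigma_1,\lambda_2\sigma_2)$. Let $a(i)$ be the first index $b$ maximizing $|w_{ib}|\lambda_b$. Define tables $F^{(b)}\in V_b$ by

$$F^{(b)}(\sigma)=v_0\mathbb 1[b=0]+\frac{\lambda_b\sigma_b}2\sum_iv_iw_{ib}\big(1+\mathrm{sgn}(w_{i,a(i)})\,\sigma_{a(i)}\big).$$

Fix $K\ge\max\{20,\,2/\gamma,\,(R^*+3)/\kappa\}$. Call a list of nonnegative numbers *separated* if any two nonzero entries differ by a factor greater than $K$. Call $\lambda$ *good* if all of the following lists are separated:

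$$(|w_{ib}|\lambda_b)_{b=0,1,2}\ \text{ for each }i,\qquad(\|F^{(0)}\|,\|F^{(1)}\|,\|F^{(2)}\|),\qquad(1,\|F^{(1)}\|,\|F^{(2)}\|).$$

Each comparison involves an index $b\ge1$. Fix the other scale and vary $\lambda_b$. Each $a(i)$ changes at most once, so the range of $\lambda_b$ splits into at most $m+1$ intervals. On each interval, $F^{(b)}/\lambda_b$ and the other two tables are constant, and a failed comparison confines $\ln\lambda_b$ to a set of length $2\ln K$. The $3m$ comparisons of weights need no splitting, and there are five other comparisons. Therefore

$$\Pr[\lambda\text{ is not good}]\le16(m+1)\ln K/T.\tag{4}$$

For good $\lambda$, term $a(i)$ determines the sign of the input to unit $i$, so $F^\lambda=F^{(0)}+F^{(1)}+F^{(2)}$. There are two cases.

- If $\|F^{(1)}\|,\|F^{(2)}\|<1/K$, then $F^\lambda$ is within $2/K$ of $V_0$.
- Otherwise, the largest of the three seminorms is some $X>K$, and the others are below $X/K$. By (3), $R(F^\lambda)\ge(\kappa-2/K)X\ge R^*+1$.

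Thus every good $\lambda$ has $R(F^\lambda)\ge R^*-2/K$. If it also has $R(F^\lambda)\le R^*+\gamma$, then (2) gives $\|F^\lambda-F^*\|\le0.2$.

**Near-minimizers.** On the support of $P_T$, we have $\sigma_b=2\,\mathrm{ramp}(e^Tx_b)-1$. Four units therefore compute $F^*$, and $L_m^*\le R^*$. If $L_{\mathrm{Ent}}(f)\le L_m^*+1/K$, Markov's inequality applied to $(R(F^\lambda)-R^*)_+$ gives

$$\Pr[R(F^\lambda)>R^*+\gamma]\le\frac{3/K+R^*\Pr[\lambda\text{ is not good}]}{\gamma}.$$

Choose $K$ large, and then $C$ large in (4). With probability at least $1-\epsilon$, we have $\|F^\lambda-F^*\|\le0.2$, which proves the theorem. ∎

### 7.2 Hiding a feature

Fix integers $h\ge1$, $n\ge0$, $D\ge0$ and a number $B\ge n+2$. Set $d=(n+1)^h$ and $\epsilon=2^{-n}/(1000Bd^2)$. To *encode* a number $a\in[-B,B]$, draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[-1,1]$, and output

$$\Big(\xi_1,\dots,\xi_n,\ n+1-\sum_l(\xi_l)_++\epsilon a\Big).$$

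These entries lie in $[-B,B]$, the last is positive, and their positive parts sum to $n+1+\epsilon a$. Vectors are encoded entrywise, with fresh randomness.

Encoding a scalar $\phi$ a total of $h$ times gives a vector $v=v(\xi,\phi)\in\mathbb R^d$, where $\xi$ collects the $d-1$ random numbers used. A network with $h$ hidden layers of width $d$ recovers $\phi$ from $v$. For each fixed sign pattern of $\xi$, the map $(\xi,\phi)\mapsto v$ is affine and invertible.

**Lemma 10.** *Let $f\in\mathcal F_{h,m}$. With probability at least $1-2hm2^{-n}$ over $\xi$, the map $\phi\mapsto f(v(\xi,\phi))$ is affine on $[-B,B]$.*

*Proof.* Consider the last encoding step, applied to a vector $a$ with $\|a\|_\infty\le B$. The input to a first-layer unit has the form $z(\xi)+\epsilon\,c\cdot a$. Here $z$ is a sum of univariate functions of this step's random numbers.

If $c=0$, the input does not depend on $a$. Otherwise, rescale so that $\|c\|_\infty=|c_i|=1$. A sign change as $a$ varies requires $|z(\xi)|\le\epsilon Bd$.

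For each of the $n$ variables encoding $a_i$, the slopes of $z$ on the two sides of zero differ by 1. So with probability at least $1-2^{-n}$ over their signs, one variable has slope at least $1/2$ in absolute value. Given such signs, $|z|\le\epsilon Bd$ has probability at most $4\epsilon Bd\le2^{-n}$.

Except with probability $2m2^{-n}$, the whole first layer is therefore affine in $a$. In that case $f$, as a function of $a$, belongs to $\mathcal F_{h-1,m}$. The earlier encoding steps use independent randomness, so induction finishes the proof. ∎

We now append $D+1$ coordinates. Let $x=(v,t_0,\dots,t_D)$ with $t_j=\lambda_j\tau_j$, where each $\ln\lambda_j$ is uniform on $[-T,0]$. The variables $\xi,\phi,\lambda_j,\tau_j$ are independent.

For a density $\nu$ on $[-B,B]$, let $P_\nu$ be the law under which $\phi\sim\nu$ and every $\tau_j$ is uniform on $(-1,0)$. Let $P_\nu^j$ be the same law, except that $\tau_j$ is uniform on $(0,1)$. Write $\nu_+$ and $\nu_-$ for the uniform densities on $[0,2]$ and $[-2,0]$.

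**Lemma 11.** *Fix $\theta>0$ and finitely many densities $\nu$. For all large $T$, the following holds for every $m$ and every measurable scorer $f$ that depends on $x$ through at most $m$ linear forms. Outside a set of probability $\theta$, each $\lambda$ has one of two types.*

*(a)* $\ \mathbb E_{P_{\nu_+}}[\mathrm{Ent}(f,1)\mid\lambda]+\mathbb E_{P_{\nu_-}}[\mathrm{Ent}(f,2)\mid\lambda]\ge2^{-h}$.

*(b) There is $I\subseteq\{0,\dots,D\}$ with $|I|\ge D+1+d-m$ such that, for each $j\in I$ and each listed $\nu$, the laws of $f(x)$ given $\lambda$ under $P_\nu$ and $P_\nu^j$ are within $\theta$ in total variation.*

*Proof.* Write the linear forms as $Vv+\sum_j\lambda_j\tau_jw_j$. Call a direction $u=(u_v,u_\tau)$ in the coordinates $(v,\tau)$ *null* if it leaves them unchanged. Fix a large $K\ge100(D+1)$. We first show that, outside a set of probability $\theta$, one of the following holds.

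- (a′) Some null direction has $\|u_v\|_\infty=1$ and $\|u_\tau\|_\infty\le1/K$.
- (b′) For at least $D+1+d-m$ indices $j$, some null direction is within $1/K$, in sup norm, of the unit vector along $\tau_j$.

If $V$ is not injective, (a′) holds. Otherwise, consider the sets $S$ for which the columns of $V$ and $(w_i)_{i\in S}$ form a basis of the span of all the columns. These satisfy $|S|\le m-d$. For $j\notin S$, expand

$$\lambda_jw_j=Vz+\sum_{i\in S}c_i\lambda_iw_i.\tag{5}$$

Each of $\|z\|_\infty$ and $|c_i|$ is $\lambda_j$ times a quantity that does not depend on $\lambda_j$. It therefore lies in $[1/K,K]$ with probability at most $2\ln K/T$. There are at most $2^{D+1}(D+2)^2$ such events, so for large $T$ their union has probability at most $\theta$.

Outside this union, choose $S$ to maximize the volume spanned by the columns of $V$ and $(\lambda_iw_i)_{i\in S}$. Cramer's rule gives $|c_i|\le1$, and hence $|c_i|<1/K$. If $\|z\|_\infty>K$ for some $j$, dividing (5) by $\|z\|_\infty$ gives (a′). Otherwise $\|z\|_\infty<1/K$ for all $j\notin S$, which gives (b′).

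*(b′) implies (b).* Translation by the unit vector along $\tau_j$ carries $P_\nu$ to $P_\nu^j$. The pair $(v,\tau)$ has a density that does not depend on $\lambda$ or $T$. By continuity of translation in $L^1$, a further shift of size $1/K$ changes its law by at most $\theta$ once $K$ is large. Translation by a null direction does not change $f$.

*(a′) implies (a).* Fix the signs of $\xi$ and move along $u$. Suppose one encoded block moves with velocity $(u_1,\dots,u_{n+1})$, of sup norm $U>0$. The number it encodes then moves with velocity

$$\epsilon^{-1}\Big(u_{n+1}+\sum_{l:\,\xi_l>0}u_l\Big).$$

The expression in parentheses has absolute value at least $U/(4(n+1))$ for at least half of the sign patterns. Indeed, if some $l\le n$ has $|u_l|\ge U/(2(n+1))$, pair the patterns by flipping sign $l$. If no $l$ does, the absolute value is always at least $U/2$.

Apply this to a fastest block at each level, starting from the outermost. With probability at least $2^{-h}$ over the signs, the sup norm of the velocity grows by a factor of at least $500d$ at every level.

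For such a sign pattern, move along $\pm u$ until $\phi$ has increased by 2. Then $\xi$ moves by at most $0.004$ in $\ell_1$, and $\tau$ by at most $0.01$. Within the pattern, this translation matches at least 98% of $P_{\nu_-}$ with an equal mass of $P_{\nu_+}$, and it preserves $f$. Every score vector satisfies $\mathrm{Ent}(s,1)+\mathrm{Ent}(s,2)\ge2\ln2$, and $0.98\cdot2\ln2>1$. This proves (a). ∎

### 7.3 Proofs of Theorems 8 and 9

In both constructions only labels $1,\dots,k+1$ occur, and $t_0>0$ exactly when the label is $k+1$. A separator is given by $s_1=\dots=s_k=0$ and $s_{k+1}=t_0$, with all other scores equal to $-2$.

**Proof of Theorem 8.** Use Section 7.2 with one encoding step, $n=m-1$, $D=0$, $B=m+1$ and $\theta=0.005$, so that $d=m$. Let $P$ have the following components:

- label 1 with law $P_{\nu_+}$, and label 2 with law $P_{\nu_-}$, each of mass $(1-k\delta)/2$;
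- each label $2,\dots,k$ with law $P_{\nu_+}$ and mass $\delta$;
- label $k+1$ with law $P^0_{\nu_+}$ and mass $\delta$.

The scorer $(\Lambda\phi,0,-\Lambda,\dots,-\Lambda)$ belongs to every $\mathcal F_{h,m}$ with $h\ge1$. Choose $\Lambda$ large and then $\delta\le0.02/k$ small, both independently of $m$, so that its risk is below $0.01$.

Every $f\in\mathcal F_{h,m}$ depends on at most $m$ linear forms. If $L_{\mathrm{Ent}}(f)\le0.02$, then type (a) of Lemma 11 has probability at most $0.02/(0.49\cdot0.5)<0.09$. In type (b), $I=\{0\}$. The laws of $f(x)$ under $P_{\nu_+}$ and $P^0_{\nu_+}$ are therefore within $0.09+2\theta=0.1$ in total variation. Every score vector errs on at least one of the labels $1,\dots,k+1$, so $L_{\mathrm{err}_k}(f)\ge0.9\,\delta$. ∎

**Proof of Theorem 9.** Use Section 7.2 with $h$ encoding steps and

$$n=\lceil4\log_2N\rceil,\qquad D=2N,\qquad A=\lceil30k\ln N\rceil,\qquad B=\max\{A+1,n+2\}.$$

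For large $N$ we have $d<N$. Put $\kappa=2^{-h}/100$, and let $\omega$ be uniform on $[-A-1,-A]$. The distribution $P$ is the following mixture, where $p\ge0.49$ makes the masses sum to one.

| Label | Law of $x$ | Mass |
|---|---|---|
| 1 | $P_{\nu_+}$ | $p$ |
| 2 | $P_{\nu_-}$ | $p$ |
| 1 | $P_\omega$ | $\beta=\kappa^2/(4A)$ |
| 2 | $P^j_{\nu_+}$, for each $j=1,\dots,D$ | $\alpha=\kappa^2/(3D)$ |
| each of $3,\dots,k$ | $P_\omega$ | $\delta=N^{-2}$ |
| $k+1$ | $P^0_\omega$ | $\delta$ |

*A one-dimensional problem.* Let $\ell(u)=\ln(1+e^u)$. For an affine function $g(\phi)$ and $0\le r\le D$, define

$$Q_r(g)=p\,\mathbb E_{\nu_+}\ell(-g)+p\,\mathbb E_{\nu_-}\ell(g)+\beta\,\mathbb E_\omega\ell(-g)+r\alpha\,\mathbb E_{\nu_+}\ell(g).$$

The support of $\nu_-$ lies between those of $\omega$ and $\nu_+$, so $Q_0$ is coercive on affine functions. Hence each minimum $Q_r^*$ is attained. There is also $H\ge1$ such that $Q_0(g)\le1$ implies $\ell(g)\le H$ on $[0,2]$. We choose $T$ by Lemma 11, with $\theta=\delta/H$ and the densities $\nu_+,\omega$. This choice does not depend on $m$.

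Substituting $g=\phi/\kappa$ shows that $Q_r^*\le3\kappa$. Call $g$ *steep* if

$$\mathbb E_{\nu_+}\ell(-g)+\mathbb E_{\nu_-}\ell(g)\le0.3.$$

Since $\ell(-1)>0.3$, Jensen's inequality gives $g(1)\ge1$ and $g(-1)\le-1$ for steep $g$. Consequently,

$$g\le-A\ \text{ on the support of }\omega,\qquad\mathbb E_{\nu_+}\ell(g)\ge1.\tag{6}$$

Every minimizer of $Q_r$ is steep, because $3\kappa/p<0.3$. It follows that

$$Q^*_{r+1}\ge Q_r^*+\alpha\qquad(r<D).\tag{7}$$

*An upper bound on the optimal risk.* Fix $m\in(N,2N]$ and put $r=D+d-m$, so that $0\le r<D$. Let $g_r$ minimize $Q_r$, and consider the scores

$$f_1=g_r(\phi)-\Lambda\sum_{j=1}^{m-d}(t_j)_+,\qquad f_2=0,\qquad f_3=\dots=f_{k+1}=\ln\delta,$$

with all other scores equal to $-\Lambda$. This scorer belongs to $\mathcal F_{h,m}$. Its first layer uses $d$ decoding units and $m-d$ further units, and each later layer carries the sum in one unit.

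As $\Lambda\to\infty$, labels 1 and 2 contribute at most $Q_r^*+k\delta$ to the risk. By (6), each label $3,\dots,k+1$ has loss at most $\ln(1/\delta)+1$. Thus

$$L_m^*\le Q_r^*+k\delta\,(2\ln N+2).\tag{8}$$

*A lower bound for near-minimizers.* Let $f\in\mathcal F_{h,m}$ have risk at most $L_m^*+\delta$, and put $g=f_1-f_2$. Let $R(\lambda)$ be the contribution of labels 1 and 2 to the risk given $\lambda$. These labels have losses at least $\ell(-g)$ and $\ell(g)$, respectively.

Suppose $\lambda$ has type (b), and put $i=|I\setminus\{0\}|$. Then $i\ge r$, and $i\ge r+1$ if $0\notin I$. For each $j\in I\setminus\{0\}$, truncate the loss on the component $P^j_{\nu_+}$ at $H$ and replace that law by $P_{\nu_+}$. This gives

$$R(\lambda)\ge\mathbb E_{\xi,\tau}\Big[Q_0(g)+i\alpha\,\mathbb E_{\nu_+}\min\{\ell(g),H\}\Big]-H\theta.$$

Here $\tau$ is uniform on $(-1,0)^{D+1}$, and inside the brackets $g$ is regarded as a function of $\phi$.

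By Lemma 10, this function is affine except with probability $2hm2^{-n}\le\delta$. When it is affine, the bracket is at least $Q_i^*$: either $Q_0(g)>1$, or the truncation has no effect. Hence $R(\lambda)\ge Q_i^*-2\delta$.

If $\lambda$ has type (a), then $R(\lambda)\ge p2^{-h}\ge Q_r^*+\alpha$. Let $\pi$ be the probability that $\lambda$ fails to have type (b) with $0\in I$. Using (7), and allowing for the exceptional set of probability $\theta\le\delta$, we obtain

$$\mathbb E\,R(\lambda)\ge Q_r^*+\alpha\pi-3\delta.$$

Let $\bar\ell_y$ be the mean loss of $f$ on label $y$. Comparing with (8), for large $N$,

$$\alpha\pi+\delta\sum_{y=3}^{k+1}\bar\ell_y\le k\delta(2\ln N+2)+4\delta\le3k\delta\ln N.\tag{9}$$

*The top-$k$ error.* By (9), $\pi=O(\ln N/N)$. The laws of $f(x)$ under $P_\omega$ and $P^0_\omega$ are therefore within $\pi+\theta\le0.01$ in total variation.

Also by (9), $\sum_{y=3}^{k+1}\bar\ell_y\le A/10$. Since $\mathrm{Ent}(f,y)\ge(f_2-f_y)_+$, Markov's inequality shows that, with $P_\omega$-probability at least $0.89$,

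$$f_y>f_2-A\qquad\text{for all }y=3,\dots,k+1.$$

Finally, (8) gives $L_{\mathrm{Ent}}(f)\le4\kappa\le0.02$ for large $N$. The triple $(\xi,\tau,\lambda)$ has the same law under $P_{\nu_+}$, $P_{\nu_-}$ and $P_\omega$. By Lemma 10 and Markov's inequality, $g$ is affine and steep in $\phi$ with probability at least

$$1-\delta-\frac{0.02}{0.49\cdot0.3}\ge0.85.$$

In that case, (6) gives $f_1\le f_2-A$ under $P_\omega$.

So with $P_\omega$-probability at least $0.74$, all $k$ labels $2,\dots,k+1$ strictly beat label 1. Therefore

$$L_{\mathrm{err}_k}(f)\ge\frac\beta2=\frac{\kappa^2}{8A}\ge\frac{c(k,h)}{\ln N}.\qquad∎$$
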